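# The resolution limit of the signal separation view of classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd classify data by separating the supports of the classes with a trigonometric kernel of degree $n$. From $M\gtrsim n^\alpha\log n$ samples of an $\alpha$-dimensional measure, they resolve distances of order $1/n$. On the sphere, such a kernel sees the sample only through its empirical moments. For every $\alpha\ge1$, we determine the best resolution that any method can obtain from the empirical moments of degree $n$, outside a logarithmic window of sample sizes. It is $(\log M/M)^{1/\alpha}$ when $M\lesssim n^{\lceil\alpha\rceil}$, and $1/n$ when $M\gtrsim n^{\lceil\alpha\rceil}\log n$. Their bound is therefore optimal exactly when $\alpha$ is an integer. Otherwise it can be improved to $n^{-\lceil\alpha\rceil/\alpha}$, up to a logarithm, and no further. The improvement disappears when more samples are taken. We also find how the threshold depends on noise in the moments.

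## 1. Introduction

Suppose that unlabeled points $x_1,\dots,x_M$ are drawn from a probability measure $\mu$, and that the classes are the connected components of its support $\mathbb X$. An accurate estimate of $\mathbb X$ gives the number of classes, after which one label per class suffices. Mhaskar and O'Dowd [12] approach this problem with the tools of point source signal separation. They assume that balls of radius $r$ centered in $\mathbb X$ have measure comparable to $r^\alpha$. They then show that a localized kernel of degree $n$ locates $\mathbb X$ to within $O(1/n)$, provided that $M\gtrsim n^\alpha\log n$.

The distance $1/n$ plays the role of the Rayleigh limit in their theory. We ask whether it really is a limit.

All the experiments in [12, Section 7] take place on a sphere. There the kernel is a polynomial, so the estimator is a function of finitely many **empirical moments**. We allow every function of those moments as a competitor. The answer depends on the integer $k=\lceil\alpha\rceil$. Up to about $n^k$ samples can be read off from their moments of degree $n$. With slightly more samples, the moments can no longer distinguish one class from two classes at distance $c/n$, even in exact arithmetic.

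Our contributions are as follows.

- For integer $\alpha$, the relation between degree, sample size and resolution in [12] is optimal up to constants, for all $n$ and $M$.
- For non-integer $\alpha>1$, the best resolution at degree $n$ is $n^{-k/\alpha}$ up to a logarithm. The exponent does not depend on the ambient dimension.
- In that case the optimal error is not monotone in $M$. Multiplying $M$ by $C\log n$ can make it worse by a power of $n$.
- If the moments carry noise of size $e^{-L}$, with $\log n\lesssim L\le n$, the best resolution is $n^{-1}L^{1-k/\alpha}$ up to logarithms.

Section 2 discusses earlier work, and Section 3 explains why empirical moments behave differently from the moments of $\mu$. Section 4 fixes the model. The results are stated in Section 5 and proved in Section 6.

## 2. Related works

The closest work is [12], which builds on [4]. One of its advances is to lower the degree needed for resolution $1/n$ from order $n^2$ to order $n$. We go beyond it in two ways.

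1. We prove lower bounds that apply to every estimator based on the empirical moments.
2. For non-integer $\alpha$, we lower the degree to order $(n^\alpha\log n)^{1/k}$ with the same number of samples, and show that the exponent $\alpha/k$ is the smallest possible.

Three other lines of work are relevant.

**Point sources.** Minimax bounds for super-resolution of sparse or clustered sources under noise appear in [7, 2]. Recovering atoms as common zeros of the kernel of a moment matrix is the multivariate Prony method [11, 8]. Pauwels, Putinar and Lasserre [13] use the algebraic genericity of samples from a density on a variety. Our upper bound is a quantitative version of these ideas for fractal measures.

**Supports and moments.** The rate $(\log M/M)^{1/\alpha}$ for estimating a support from the raw sample is classical; see [6, 10]. For full-dimensional supports with smooth boundary, the empirical Christoffel function of degree $n$ has Hausdorff error $O(n^{-1+\epsilon})$ [16]. For singular measures, approximation by polynomials of degree $n$ has Wasserstein error of order $1/n$ [3]. We know of no earlier lower bound for support recovery from exact empirical moments, other than the one inherited from the raw sample.

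**Total variation.** Our lower bound follows the scheme of Bally and Caramellino [1]: split off a smooth component, integrate by parts, and replace summands one at a time. Their constants depend on the dimension, and their summands have an absolutely continuous component. Our summands are singular, and their number exceeds the dimension by only a logarithmic factor. A recent passage from moment matching to total variation, which relies on added noise, is [9]. We also use the reweighting idea of Cohen, Lee, Musco, Musco, Peng and Sidford [5, Theorem 2]. Controlling a function near a point by its values on a family of lines through that point is a classical device; compare [14].

## 3. Point source signal separation

The empirical measure $M^{-1}\sum_j\delta_{x_j}$ is itself a point source signal. Its moments can therefore say more about $\mathbb X$ than the moments of $\mu$ do.

**Example 3.1.** On $\mathbb T=\mathbb R/2\pi\mathbb Z$, every probability measure with period $2\pi/(n+1)$ has $\hat\mu(l)=0$ for $1\le|l|\le n$. Two such measures can have disjoint supports. If $M\le n$, however, Newton's identities recover $x_1,\dots,x_M$ from the sums $\sum_je^{ilx_j}$, $1\le l\le n$. The empirical moments then distinguish the two measures perfectly. So matching the moments of two measures does not by itself prove a lower bound. ∎

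**Example 3.2.** Let $\alpha=3/2$ on $\mathbb S^2$. Algebraic curves have $\mu$-measure zero, so the samples are in general position, and about $n^2$ of them can be recovered from moments of degree $n$. Table 1 shows what our theorems give in this case. ∎

| Sample size | Resolution in [12] | Optimal resolution |
|---|---|---|
| $M\sim n^{3/2}\log n$ | $n^{-1}$ | $n^{-1}$ |
| $M= cn^2$ | $n^{-1}$ | $n^{-4/3}(\log n)^{2/3}$ |
| $M\ge Cn^2\log n$ | $n^{-1}$ | $n^{-1}$ |

*Table 1. Resolution from exact empirical moments of degree $n$ when $\alpha=3/2$.*

## 4. Background

Let $\mathbb S^q\subset\mathbb R^{q+1}$ carry the geodesic distance $\rho$. We write $\mathbb B(\cdot,r)$ for closed balls and neighborhoods, and $d_H$ for the Hausdorff distance. Let $\Pi_n$ be the space of real polynomials of degree at most $n$ on $\mathbb S^q$. We give it the inner product of the uniform probability measure, with norm $\|\cdot\|_2$. By the addition formula,
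$$\|P\|_\infty^2\le(\dim\Pi_n)\|P\|_2^2,\qquad P\in\Pi_n. \tag{4.1}$$

### 4.1 Measures

Fix $1\le\alpha\le q$ and put $k=\lceil\alpha\rceil$.

**Definition 4.1.** The class $\mathfrak D$ consists of the probability measures $\mu$ on $\mathbb S^q$ such that, for $0<r\le\pi$,
$$\mu(\mathbb B(x,r))\le\kappa r^\alpha\quad(x\in\mathbb S^q),\qquad \mu(\mathbb B(x,r))\ge\kappa^{-1}r^\alpha\quad(x\in\mathbb X=\operatorname{supp}\mu).$$

These are the *detectable* measures of [12], with the constants fixed. We take any $\kappa\ge\kappa_0(\alpha)$, where $\kappa_0(\alpha)$ is large enough for $\mathfrak D$ to contain the examples of Section 6.

**The constant convention.** Positive constants $c,C$ depend only on $\alpha,q,\kappa$ and may change from line to line. The symbols $\lesssim,\gtrsim,\sim$ hide such constants. Both $n$ and $M$ are assumed to exceed a sufficiently large constant.

### 4.2 Empirical moments

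Let $x_1,\dots,x_M$ be independent samples from $\mu\in\mathfrak D$. Let $W$ be an independent standard Gaussian element of $\Pi_n$. The observation is the linear functional
$$Y(P)=\frac1M\sum_{j=1}^MP(x_j)+e^{-L}\langle W,P\rangle,\qquad P\in\Pi_n. \tag{4.2}$$
Here $C_0\log n\le L\le\infty$ for a large constant $C_0$. The case $L=\infty$ is that of exact empirical moments.

**Definition 4.2.** The **resolution** $R(n,M,L)$ is the infimum of those $\delta$ for which some estimator $\widehat{\mathbb X}(Y)$ satisfies
$$\mathsf{Prob}\big(d_H(\widehat{\mathbb X},\mathbb X)\le\delta\big)\ge3/4\qquad\text{for every }\mu\in\mathfrak D.$$

Fix a smooth even function $h\ge0$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The kernels of [12] are
$$\Phi_n(t)=\sum_lh(l/n)e^{ilt},\qquad\Psi_n(x,y)=\Phi_n(\rho(x,y))^2.$$
Since $\Phi_n$ is even, $\Psi_n(x,y)$ is a polynomial of degree less than $2n$ in $x\cdot y$. The function $M^{-1}\sum_j\Psi_n(x,x_j)$, which is thresholded in [12], is thus determined by the empirical moments of degree $2n$.

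## 5. Main results

We begin with exact moments.

**Theorem 5.1.** *There are constants $c,C$ with the following properties.*

*(a) If $M\le cn^k$, then $R(n,M,\infty)\sim(\log M/M)^{1/\alpha}$.*

*(b) If $M\ge Cn^k\log n$, then $R(n,M,\infty)\sim1/n$.*

Part (b) rests on the following example, which is the main result of the paper. It shows that even the number of classes cannot be determined. Put
$$N=\min\{n^k,\ n^\alpha L^{k-\alpha}\log n\}, \tag{5.1}$$
with $N=n^k$ when $L=\infty$. Note that $N\ge n^\alpha$.

**Theorem 5.2.** *There is $\mu_0\in\mathfrak D$ with connected support such that, for all $n$ and $L$, some $\mu_1\in\mathfrak D$ has the following properties.*

*(a) The support of $\mu_1$ has exactly two components, at distance $\sim1/n$ from each other, and $d_H(\operatorname{supp}\mu_0,\operatorname{supp}\mu_1)\sim1/n$.*

*(b) For every $M\ge CN\log n$, the laws of $Y$ under $\mu_0$ and $\mu_1$ are at total variation distance*
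$$\lesssim\sqrt{n^\alpha/M}.$$

*If $\alpha$ is an integer, $\mu_0$ is the uniform measure on a great sphere $\mathbb S^\alpha$.*

Noise moves the threshold as follows.

**Theorem 5.3.** *Let $C_0\log n\le L\le n$.*

*(a) If $M\le cn^\alpha L^{k-\alpha}/(\log n)^k$, then $R(n,M,L)\sim(\log M/M)^{1/\alpha}$.*

*(b) If $M\ge Cn^\alpha L^{k-\alpha}(\log n)^2$, then $R(n,M,L)\sim1/n$.*

These theorems determine how far the support estimate of [12, Theorem 5.1] can be improved.

**Corollary 5.1.** *If $\alpha$ is an integer, then for all $M$ and $L$,*
$$R(n,M,L)\sim\frac1n+\Big(\frac{\log M}M\Big)^{1/\alpha}.$$
*If $\alpha$ is not an integer, then*
$$n^{-k/\alpha}\lesssim\inf_MR(n,M,\infty)\lesssim n^{-k/\alpha}(\log n)^{1/\alpha},$$
*and for $L\le n$,*
$$(\log n)^{-1/\alpha}\lesssim nL^{k/\alpha-1}\inf_MR(n,M,L)\lesssim(\log n)^{(k+1)/\alpha}.$$

**Remark 5.1.** Suppose that $\mathbb X$ has $K$ components at mutual distances greater than $4\delta$, and that $d_H(\widehat{\mathbb X},\mathbb X)\le\delta$. Then $\mathbb B(\widehat{\mathbb X},\delta)$ has exactly $K$ components, each containing one class. Every upper bound above therefore gives perfect classification from one label per class, at the corresponding separation. ∎

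**Remark 5.2.** The loss of resolution is caused by summarizing the sample. In Theorem 5.2, about $Mn^{-\alpha}$ samples from $\mu_0$ fall outside the support of $\mu_1$, so the raw data distinguish the two measures easily. ∎

## 6. Proofs

Sections 6.1 and 6.2 contain the upper bounds and the lower bound due to sampling. Sections 6.3 and 6.4 prepare the proof of Theorem 5.2, and Section 6.5 completes all the proofs.

For $0<s\le1$, let $\beta_s$ be the natural probability measure on the self-similar subset of $[0,1]$ made of two end pieces with ratio $2^{-1/s}$. It gives mass $\sim r^s$ to balls of radius $r\le 1$ centered in its support. The measure $\beta_1$ is Lebesgue measure.

### 6.1 Two standard bounds

By Markov's inequality, $\|W\|_2\le e^{L/2}$ with probability at least $1-1/n$. On this event,
$$\Big|Y(P)-\frac1M\sum_jP(x_j)\Big|\le e^{-L/2}\|P\|_\infty,\qquad P\in\Pi_n. \tag{6.1}$$
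For $0<r\le1$, let $\mathcal N_r$ be a maximal $r$-separated subset of $\mathbb X$. It has $\lesssim r^{-\alpha}$ points. By the Chernoff bound, outside an event of probability $\lesssim r^{-\alpha}e^{-cMr^\alpha}$,
$$\mathbb B(z,r)\text{ and }\mathbb B(z,3r)\text{ each contain }\sim Mr^\alpha\text{ samples, for all }z\in\mathcal N_r. \tag{6.2}$$
In particular, with probability $1-O(1/M)$,
$$d_H(\{x_j\},\mathbb X)\lesssim(\log M/M)^{1/\alpha}. \tag{6.3}$$

The first lemma is [12, Theorem 5.1] with a deterministic threshold and with noise.

**Lemma 6.1.** $R(n,M,L)\lesssim1/n+(\log M/M)^{1/\alpha}$.

*Proof.* Let $n'=\lfloor c\min\{n,(M/\log M)^{1/\alpha}\}\rfloor$ with $c$ small. With high probability, (6.1) holds and (6.2) holds for $r=1/(4n')$.

We have $\Psi_{n'}\gtrsim n'^2$ for $\rho\le2r$, and $0\le\Psi_{n'}\lesssim n'^2(1+n'\rho)^{-k-1}$ everywhere. Hence $F(x)=M^{-1}\sum_j\Psi_{n'}(x,x_j)$ is $\gtrsim n'^{2-\alpha}$ on $\mathbb X$. By (6.2), a ball of radius $s\ge r$ contains $\lesssim Ms^\alpha$ samples. Summing over dyadic annuli gives
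$$F(x)\lesssim \frac{n'^{2-\alpha}}{1+n'\operatorname{dist}(x,\mathbb X)}.$$
By (6.1), $Y(\Psi_{n'}(x,\cdot))=F(x)+o(n'^{2-\alpha})$. Its superlevel set at a small multiple of $n'^{2-\alpha}$ therefore lies between $\mathbb X$ and $\mathbb B(\mathbb X,C/n')$. ∎

**Lemma 6.2.** $R(n,M,L)\gtrsim(\log M/M)^{1/\alpha}$.

*Proof.* Transfer $\beta_{\alpha/k}^{\otimes k}$ to $\mathbb S^k\subseteq\mathbb S^q$ by the bi-Lipschitz map $y\mapsto(1,y)/|(1,y)|$. Take the first generation of its construction that has $H\ge4M/\log M$ cells. Deleting one cell and renormalizing gives a measure in $\mathfrak D$, and moves the support by $\gtrsim H^{-1/\alpha}$.

Delete a uniformly chosen cell. The likelihood ratio of the sample, relative to the original measure, has second moment
$$\frac1H\Big(1-\frac1H\Big)^{-M}+\frac{H-1}H\,\frac{(1-2/H)^M}{(1-1/H)^{2M}}\le\frac{\sqrt M}H+1=1+o(1).$$
So the two laws of the sample are at total variation distance $o(1)$. An estimator with error $cH^{-1/\alpha}$, for small $c$, would force this distance to be at least $1/2$. ∎

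### 6.2 Recovering the sample

The strict inequality $\alpha>k-1$ keeps the samples away from the zeros of polynomials in $k$ variables. We use Wongkew's theorem [17]. It says that if $dr\le1$, the points of $[-1,1]^k$ within distance $r$ of the zero set of a nonzero polynomial of degree at most $d$ have volume $\lesssim dr$.

**Lemma 6.3.** *Given $\mu\in\mathfrak D$ and $n$, there is a linear map $A:\mathbb R^{q+1}\to\mathbb R^k$ of norm one with the following property. If $1\le d\le n$, and $Q$ is a polynomial of degree at most $d$ with $\max_{[-1,1]^k}|Q|=1$, then*
$$\mu\{x:|Q(Ax)|<n^{-C_1d}\}\le n^{-2k-1}.$$

*Proof.* Let $s=(k-1+\alpha)/2$. Partition $[-1,1]^k$ into cubes $I$ of side $r=n^{-b}$, where $b$ is a large integer constant.

Let $A$ consist of $k$ rows of a uniformly random orthogonal matrix. Then $\mathsf{Prob}(|Az|\le t)\lesssim\min\{1,(t/|z|)^k\}\le(t/|z|)^s$. Since $s<\alpha$,
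$$\mathbb E\sum_I\mu(A^{-1}I)^2\lesssim r^s\iint|x-y|^{-s}\,d\mu(x)\,d\mu(y)\lesssim r^s.$$
Fix $A$ for which the sum is $\lesssim r^s$.

Apply Chebyshev's growth inequality on the line joining the center of $I$ to a maximum point of $|Q|$. It gives $\sup_I|Q|\ge(r/8)^d$. Thus the closure of every cube that meets $\{|Q|<(r/8)^d\}$ also meets $\{Q=\pm(r/8)^d\}$. By Wongkew's theorem there are $\lesssim nr^{1-k}$ such cubes. By Cauchy–Schwarz, their preimages have total measure $\lesssim(nr^{s-k+1})^{1/2}$. This is at most $n^{-2k-1}$ when $b$ is large. ∎

Our estimator is
$$\widehat{\mathbb X}=\Big\{x:\ P(x)^2\le M\big(Y(P^2)+e^{-L/2}\|P\|_\infty^2\big)\ \text{ for all }P\in\Pi_{\lfloor n/2\rfloor}\Big\}.$$

**Proposition 6.1.** *Suppose that either*

*(i) $L=\infty$ and $M\le cn^k$, or*

*(ii) $L\le n$ and $n^\alpha\le M\le cn^\alpha L^{k-\alpha}/(\log n)^k$.*

*Then $\{x_j\}\subseteq\widehat{\mathbb X}\subseteq\mathbb B(\{x_j\},1/M)$ with probability $1-O(1/n)$.*

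*Proof.* The first inclusion follows from (6.1).

In case (i), let $d=\lfloor n/8\rfloor$, and call the whole sphere a *patch*. In case (ii), let $d=\lfloor c'L/\log n\rfloor$ with $c'$ small, let $r=L/n$, and call the balls $\mathbb B(z,3r)$, $z\in\mathcal N_r$, patches. Taking $C_0$ large ensures that $d\ge1$. Since $Mr^\alpha\ge L$, it also ensures that (6.2) holds with probability $1-O(1/n)$. In both cases, if $c$ is small, each patch then contains at most $\binom{d+k}k$ samples.

Fix a patch $B$ and an index $j$, and condition on the other samples. If fewer than $\binom{d+k}k$ of them lie in $B$, choose a normalized $Q$ of degree at most $d$ that vanishes at the images under $A$ of those in $B$. By Lemma 6.3, $|Q(Ax_j)|\ge n^{-C_1d}$ except with probability $n^{-2k-1}$.

There are $\lesssim n^{2k}$ pairs $(B,j)$. So with probability $1-O(1/n)$, for every patch $B$ and every $x_j\in B$ there is $\ell_j\in\Pi_d$ with
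$$\ell_j(x_i)=\delta_{ij}\quad(x_i\in B),\qquad\|\ell_j\|_\infty\le n^{C_1d}.$$

Let $x$ be at distance more than $1/M$ from the sample. For a patch $B$, put
$$V(y)=1-\sum_{x_j\in B}\ell_j(y)\,\frac{1-x\cdot y}{1-x\cdot x_j}.$$
Then $V\in\Pi_{d+1}$, $V(x)=1$, and $V$ vanishes at the samples in $B$. In case (i), $Y(V^2)=0$, so $x\notin\widehat{\mathbb X}$.

In case (ii), choose a patch $B$ containing $\mathbb X\cap\mathbb B(x,r)$. If $c'$ is small, then $\|V\|_\infty\le CM^3n^{C_1d}\le e^{L/10}$. Let $l=\lfloor n/4\rfloor$, let $T_{2l}$ be the Chebyshev polynomial, and put
$$U(y)=T_{2l}\Big(\frac{\cos(\rho(x,y)/2)}{\cos(r/2)}\Big)\Big/T_{2l}\Big(\frac1{\cos(r/2)}\Big).$$
Then $U\in\Pi_l$ and $|U|\le U(x)=1$. Since $\sec(r/2)\ge\cosh(r/2)$, we have $|U|\le2e^{-lr}\le2e^{-L/5}$ outside $\mathbb B(x,r)$. The polynomial $P=UV$ has degree at most $n/2$, and by (6.1),
$$M\big(Y(P^2)+e^{-L/2}\|P\|_\infty^2\big)\le M\big(4e^{-L/5}+2e^{-3L/10}\big)<1=P(x)^2.$$
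Again $x\notin\widehat{\mathbb X}$. ∎

### 6.3 Polynomials on a cone

The measure $\mu_0$ will live on a family of great circles through a pole $e$. We will open a gap near $e$ and hide it by sliding samples along these circles.

Let $e$ be the first coordinate vector, and let $\mathbb S^{k-1}$ be the unit sphere in the span of the next $k$ coordinate vectors. Put
$$x(t,\theta)=e\cos t+\theta\sin t,\qquad(t,\theta)\in\mathbb T\times\mathbb S^{k-1}.$$
For a polynomial $P$ we write $P(t,\theta)=P(x(t,\theta))$. Then
$$P(t,\theta)=\sum_j(\sin t)^jH_j(\cos t,\theta), \tag{6.4}$$
where $H_j$ is a polynomial that is homogeneous of degree $j$ in $\theta$.

Let $\nu^*$ be the uniform probability measure on $\mathbb S^{k-1}$. If $\alpha=k$, put $\nu=\nu^*$. Otherwise $k\ge2$, and we let $\nu$ be the law of $\pm(1,y)/|(1,y)|$, where the sign is fair and $y$ has law $\beta_s^{\otimes(k-1)}$ with $s=(\alpha-1)/(k-1)$. In both cases, balls of radius $r\le1$ centered in the support have $\nu$-measure $\sim r^{\alpha-1}$.

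Let $\zeta$ be the probability density on $\mathbb T$ proportional to $|\sin t|^{\alpha-1}$. Put
$$d\lambda_0=\zeta(t)\,dt\,d\nu(\theta),$$
and let $\mu_0$ be the image of $\lambda_0$ under $x(\cdot,\cdot)$.

We write $|t|$ for the distance to $0$ in $\mathbb T$, and use the notation
$$D=n^{-1}\partial_t,\qquad u(t)=1+n\operatorname{dist}(t,\pi\mathbb Z),\qquad\omega(t)=(1+n|t|)^{-3k-5},$$
$$J=\{t:\operatorname{dist}(t,\pi\mathbb Z)\ge4\epsilon_0/n\},\qquad\|T\|_J^2=\int_J|T|^2\zeta\,dt.$$
The small constant $\epsilon_0$ is fixed in the next proof.

**Lemma 6.4.** *Let $T$ be a trigonometric polynomial of degree at most $2n$. For $s\in\mathbb T$ and $j\ge0$,*
$$|D^jT(s)|\le C^{j+1}n\int_J|T(t)|\,\omega(t-s)\,dt, \tag{6.5}$$
$$\int_{\mathbb T}\big(|T|^2+|DT|^2\big)\zeta\,dt\lesssim\|T\|_J^2. \tag{6.6}$$
*If $T$ vanishes to order at least $j-1$ at $0$ and at $\pi$, then pointwise*
$$|T|^2+|DT|^2\lesssim K_j\|T\|_J^2,\qquad K_j=n^\alpha u^{1-\alpha}\min\Big\{1,\frac u{1+j}\Big\}^{k+1}. \tag{6.7}$$

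*Proof.* We have $D^jT=(2\pi)^{-1}T*D^j\Phi_{4n}$. The derivatives of $(4v)^jh(v)$ up to order $3k+5$ are bounded by $C^{j+1}$. Poisson summation therefore gives $|D^j\Phi_{4n}|\le C^{j+1}n\omega$. This proves (6.5) with $\mathbb T$ in place of $J$.

Its case $j=0$, together with $\omega(t-v)\omega(v-s)\le\omega(t-s)$, gives
$$\int_{\mathbb T\setminus J}|T(v)|\,\omega(v-s)\,dv\le C\epsilon_0\int_{\mathbb T}|T(t)|\,\omega(t-s)\,dt.$$
Choose $\epsilon_0<1$ with $C\epsilon_0\le1/2$. Then (6.5) follows.

We have $\zeta\lesssim(u/n)^{\alpha-1}$ on $\mathbb T$ and $\zeta\sim(u/n)^{\alpha-1}$ on $J$. Also $u(s)\le u(t)(1+n|t-s|)$. Applying Cauchy–Schwarz to (6.5) yields
$$\Big(\frac{u(s)}n\Big)^{\alpha-1}|D^jT(s)|^2\le C^{j+1}n\int_J\frac{|T(t)|^2\zeta(t)}{(1+n|t-s|)^2}\,dt. \tag{6.8}$$
Integration in $s$ gives (6.6). For any fixed $c_0>0$, (6.8) also gives (6.7) at the points where $u(s)>c_0(j-1)$.

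Suppose that $u(s)\le c_0(j-1)$, and let $s_0\in\pi\mathbb Z$ be nearest to $s$. By (6.8) at $s_0$ and Taylor's formula,
$$|T(s_0+z)|\lesssim e^{Cn|z|}n^{\alpha/2}\|T\|_J,\qquad z\in\mathbb C.$$
Take $c_0=e^{-C}/2$. The Schwarz lemma on the disc $n|z|\le j-1$ gives $|T(s_0+z)|\lesssim2^{-j}n^{\alpha/2}\|T\|_J$ for $n|z|\le c_0(j-1)$. This region includes the disc of radius $1/n$ about $s$, so Cauchy's estimate gives the same bound for $DT(s)$. Since $K_j\ge n^\alpha(1+j)^{-k-1}$ here, (6.7) follows. ∎

Next we show that half of the circles suffice to control a polynomial near the pole.

**Lemma 6.5.** *Let $\nu(E)\ge1/2$, with $E=\mathbb S^{k-1}$ if $\alpha=k$. For $P\in\Pi_{2n}$,*
$$\sup_{|t|\le1/n,\ \theta\in\mathbb S^{k-1}}|P(t,\theta)|\lesssim n\int_E\int_J|P(t,\theta)|\,\omega(t)\,dt\,d\nu(\theta).$$

*Proof.* We claim that every homogeneous polynomial $H\ne0$ of degree $j$ satisfies
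$$\|H\|:=\sup_{\mathbb S^{k-1}}|H|\le C^{j+1}\int_E|H|\,d\nu. \tag{6.9}$$
If $\alpha=k$, this follows from (4.1) on $\mathbb S^{k-1}$.

Otherwise, note that $\int\log|y-z|\,d\beta_s(y)\ge\log(1+|z|)-C$ for all $z\in\mathbb C$. Factoring a univariate polynomial $Q$ of degree at most $j$, we get $\int\log|Q|\,d\beta_s\ge\log|a|-Cj$ for each coefficient $a$ of $Q$. Apply this to $H(1,y)$, one variable at a time, for its largest coefficient. The result is
$$\int\log(|H|/\|H\|)\,d\nu\ge-Cj.$$
The integrand is nonpositive, so its average over $E$ is at least $-2Cj$. Jensen's inequality gives (6.9).

By (6.4), $D^jP(0,\cdot)$ is a sum of homogeneous polynomials of degrees $j,j-2,\dots$. On $\mathbb S^{k-1}$ it therefore equals a homogeneous polynomial of degree $j$. By (6.9) and (6.5),
$$\|D^jP(0,\cdot)\|\le C^{j+1}n\int_E\int_J|P|\,\omega\,dt\,d\nu.$$
Summing the Taylor series in $t$ proves the lemma. ∎

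When $\nu$ is fractal, polynomials may concentrate on sets of directions that receive very few samples. We reduce the weight of those directions, adapting [5].

Put $\tau=e^{-2L}/\dim\Pi_n$. For $0\le w\le1$, let $\sigma_w=w\nu+\tau\nu^*$. Let $\mathcal P_j$ be the polynomials of degree at most $j$ on $\mathbb S^{k-1}$, with $\mathcal P_{-1}=\{0\}$. Let $Z_j^w$ be the sum of the squares of an orthonormal basis of $\mathcal P_j\ominus\mathcal P_{j-1}$ in $L^2(\sigma_w)$.

If $\alpha<k$, this inner product is nondegenerate whenever $\int w\,d\nu>0$. Indeed, the zero set of a nonzero element of $\mathcal P_j$ has dimension at most $k-2<\alpha-1$, and so is $\nu$-null.

**Lemma 6.6.** *There is a weight $0\le w\le1$ such that $E=\{w=1\}$ satisfies the hypothesis of Lemma 6.5 and, for all $t$ and $\theta$,*
$$w(\theta)\sum_{j=0}^nK_j(t)Z_j^w(\theta)\lesssim\min\{N,\ n^\alpha u(t)^{k+1}\}. \tag{6.10}$$

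*Proof.* If $\alpha=k$, take $w=1$. By rotation invariance, $Z_j^w\le\dim\mathcal P_j-\dim\mathcal P_{j-1}$. This is $\lesssim(1+j)^{k-2}$ if $k\ge2$, and it vanishes for $j\ge2$ if $k=1$. So the sum is $\lesssim n^k=N$.

Now let $\alpha<k$. Put
$$b_j=\frac{n^\alpha}N(1+j)^{1-\alpha}+(1+j)^{-k-1}\quad(0\le j\le n),\qquad b_{n+1}=0,\qquad\Lambda_w=\sum_{j=0}^nb_jZ_j^w.$$
Since $K_j\le b_j\min\{N,n^\alpha u^{k+1}\}$, it suffices to arrange that $w\Lambda_w\lesssim1$. Summation by parts gives
$$\Lambda_w=\sum_{j=0}^n(b_j-b_{j+1})Z_{\le j}^w,\qquad Z_{\le j}^w(\theta)=\sup_{0\ne H\in\mathcal P_j}\frac{H(\theta)^2}{\int H^2\,d\sigma_w}. \tag{6.11}$$
In particular, decreasing $w$ increases $\Lambda_w$.

We claim that
$$\int wZ_{\le j}^w\,d\nu\lesssim\min\{(1+j)^{k-1},\ (1+j)^{\alpha-1}L^{k-\alpha}\}. \tag{6.12}$$
The left side equals $\sum_ia_i/(a_i+\tau)$, where the $a_i$ are the eigenvalues of the form $\int H^2w\,d\nu$ on $\mathcal P_j\subset L^2(\nu^*)$. It is thus at most $\dim\mathcal P_j$. This proves the first bound, and also the second when $j\le L$.

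If $j>L$, cover $\operatorname{supp}\nu$ by $\lesssim(j/L)^{\alpha-1}$ balls of radius $L/j$. Require $H$ to vanish to order $l=\lceil8L\rceil$ at their centers. This imposes $\lesssim j^{\alpha-1}L^{k-\alpha}$ linear conditions. Bernstein's inequality on great circles then gives
$$|H|\le\|H\|L^l/l!\le e^{-8L}\|H\|\qquad\text{on }\operatorname{supp}\nu.$$
By (4.1) and the min-max principle, all but $Cj^{\alpha-1}L^{k-\alpha}$ of the $a_i$ are at most $e^{-16L}\dim\mathcal P_j\le\tau/\dim\mathcal P_j$. This proves (6.12).

For $j<n$ we have $b_j-b_{j+1}\lesssim n^\alpha N^{-1}(1+j)^{-\alpha}+(1+j)^{-k-2}$. Hence (6.11), (6.12) and (5.1) give
$$\int w\Lambda_w\,d\nu\le C+\frac CN\min\{n^k,\ n^\alpha L^{k-\alpha}\log n\}=:C_2, \tag{6.13}$$
where the constant $C_2$ does not depend on $w$.

Define $w_0=1$ and $w_{i+1}=\min\{1,2C_2/\Lambda_{w_i}\}$. These weights are positive, and they decrease by induction. Where $w_{i+1}<1$, we have
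$$w_{i+1}\Lambda_{w_{i+1}}\ge w_{i+1}\Lambda_{w_i}=2C_2.$$
By (6.13), $\nu\{w_{i+1}<1\}\le1/2$. The limit $w$ therefore equals $1$ on a set of measure at least $1/2$. Its Gram matrices are nonsingular, so $\Lambda_{w_i}\to\Lambda_w$ pointwise. Hence $w\Lambda_w\le2C_2$. ∎

### 6.4 Smoothing by the sample

Fix $w$ and $E$ from Lemma 6.6. Let $\lambda_*$ be $\lambda_0$ conditioned on $\operatorname{dist}(t,\pi\mathbb Z)\ge\epsilon_0/n$. Choose a smooth $\chi:\mathbb T\to[0,1]$ that equals $1$ on $J$, vanishes where $\operatorname{dist}(t,\pi\mathbb Z)\le2\epsilon_0/n$, and satisfies $|D\chi|\lesssim1$. Put $a(t,\theta)=\chi(t)w(\theta)$ and
$$\|P\|_*^2=\int a\,(DP)^2\,d\lambda_*+e^{-2L}\|P\|_2^2,\qquad P\in\Pi_n.$$
Let $P_1,\dots,P_p$ be an orthonormal basis of $\Pi_n$ modulo the null space of this seminorm. Define
$$\phi(t,\theta)=(P_i(t,\theta))_{i\le p},\qquad\phi_e=(P_i(e))_{i\le p},\qquad\phi'=D\phi,\qquad\phi''=D^2\phi.$$
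Let $\Gamma$ be the positive semidefinite square root of $(e^{-2L}\langle P_i,P_j\rangle)_{i,j}$. Orthonormality says that
$$\int a\,\phi'\phi'^{\mathsf T}\,d\lambda_*+\Gamma^2=I. \tag{6.14}$$

**Lemma 6.7.** *If $\|P\|_*=0$, then $P(t,\theta)\equiv P(e)$. Moreover,*
$$w\big(|\phi'|^2+|\phi''|^2\big)\lesssim N,\qquad\Big\|\int w\big(\phi'\phi'^{\mathsf T}+\phi''\phi''^{\mathsf T}\big)\,d\lambda_*\Big\|\lesssim1, \tag{6.15}$$
$$|\phi(t,\theta)-\phi_e|\lesssim n^{\alpha/2}(1+n|t|)^{k+1}\qquad\text{if }\theta\in E\text{ or }|t|\le1/n. \tag{6.16}$$

*Proof.* Let $P\in\Pi_n$. Expand $P(t,\theta)=\sum_{j,l}T_{j,l}(t)B_{j,l}(\theta)$, where $(B_{j,l})_l$ is the basis that defines $Z_j^w$. By (6.4) and orthogonality, $T_{j,l}$ is divisible by $(\sin t)^j$. So (6.7) applies to $DT_{j,l}$.

Bernstein's inequality and (4.1) give $\tau\|DP\|_\infty^2\le e^{-2L}\|P\|_2^2$. Hence
$$\sum_{j,l}\|DT_{j,l}\|_J^2=\int\|DP(\cdot,\theta)\|_J^2\,d\sigma_w(\theta)\le\|P\|_*^2.$$
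By Cauchy–Schwarz,
$$|DP|^2+|D^2P|^2\lesssim\|P\|_*^2\sum_jK_j(t)Z_j^w(\theta).$$
This proves the first assertion. Taking the supremum over $\|P\|_*\le1$ and using (6.10) gives the first bound in (6.15). The second bound is (6.6), applied to $DP(\cdot,\theta)$ and integrated against $w\,d\nu$.

For $\theta\in E$, (6.10) also gives $|\phi'|\lesssim n^{\alpha/2}(1+n|t|)^{(k+1)/2}$. Integrating from $0$ to $t$ proves (6.16) for these $\theta$. The case $|t|\le1/n$ follows by applying Lemma 6.5 to $P-P(e)$. ∎

We need the matrix Chernoff inequalities [15, Theorem 5.1.1]. Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$. Let $\ell=\lambda_{\min}(\mathbb EX)$. Then
$$\mathsf{Prob}\big(\lambda_{\min}(X)\le\ell/2\big)\le p\,e^{-\ell/(8b)},\qquad\mathbb E\|X\|\le2\|\mathbb EX\|+b\log p. \tag{6.17}$$

The essential feature of the next lemma is that its constant does not grow with $p$.

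**Lemma 6.8.** *Let $m\ge CN\log n$. Let $z_j=(t_j,\theta_j)$, $1\le j\le m$, be independent with law $\lambda_*$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^p$. The law of*
$$S=\sum_{j=1}^m\phi(z_j)+\sqrt m\,\Gamma g$$
*dominates a positive measure $\gamma$, of mass at least $1-1/m$, such that*
$$\Big|\int\partial_vf\,d\gamma\Big|\lesssim\frac{|v|}{\sqrt m}\|f\|_\infty \tag{6.18}$$
*for all $v\in\mathbb R^p$ and all bounded $f$ with bounded continuous gradient.*

*Proof.* A subscript $j$ on $a,w,\phi',\phi''$ denotes evaluation at $z_j$, and $D_j=n^{-1}\partial_{t_j}$. Put
$$G=\frac1m\sum_ja_j\phi_j'\phi_j'^{\mathsf T}+\Gamma^2,\qquad\widetilde G=\frac1m\sum_jw_j\big(\phi_j'\phi_j'^{\mathsf T}+\phi_j''\phi_j''^{\mathsf T}\big).$$
Both $p$ and $N$ are bounded by powers of $n$. So (6.14), (6.15) and (6.17) give
$$\mathsf{Prob}\big(\lambda_{\min}(G)\le1/2\big)\le p\,e^{-cm/N}\le1/m,\qquad\mathbb E\|\widetilde G\|\lesssim1. \tag{6.19}$$

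Let $\Xi=\min\{1,(4\lambda_{\min}(G)-1)_+\}$, and define $\gamma$ by $\int f\,d\gamma=\mathbb E[\Xi f(S)]$. Its mass is at least $1-1/m$. By (6.15), $|D_i\Xi|\le4\|D_iG\|\lesssim N/m$ almost everywhere. Also $D_i\Xi=0$ where $\lambda_{\min}(G)>1/2$. Hence
$$\mathbb E\sum_i(D_i\Xi)^2\lesssim1. \tag{6.20}$$

*Step 1: a motion of the samples that translates $S$.* Where $\lambda_{\min}(G)\ge1/4$, put
$$y=\frac1mG^{-1}v,\qquad\xi_j=a_j\langle\phi_j',y\rangle\quad(1\le j\le m),\qquad\xi_0=\sqrt m\,\Gamma y.$$
Then
$$\sum_{j=1}^m\xi_jD_jS+\sqrt m\,\Gamma\xi_0=mGy=v, \tag{6.21}$$
$$|y|\le\frac{4|v|}m,\qquad\sum_{j=1}^m\xi_j^2+|\xi_0|^2\le m\langle Gy,y\rangle\le\frac{4|v|^2}m. \tag{6.22}$$

*Step 2: integration by parts.* Condition on the $\theta_j$, and put $U_j=\Xi\xi_j$, extended by zero. This is a Lipschitz function of $(t_1,\dots,t_m)$ that contains the factor $\chi(t_j)$. So there are no boundary terms when we integrate by parts in $t_j$. The quantities $\Xi$ and $\xi_0$ do not depend on $g$. With $D_j^*=-D_j-(D\log\zeta)(t_j)$, (6.21) gives
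$$\mathbb E[\Xi\,\partial_vf(S)]=\mathbb E\Big[f(S)\Big(\sum_jD_j^*U_j+\Xi\langle\xi_0,g\rangle\Big)\Big]. \tag{6.23}$$
By (6.22), $\mathbb E|\Xi\langle\xi_0,g\rangle|\le2|v|/\sqrt m$.

For the other term we use $D_iD_j^*-D_j^*D_i=-\delta_{ij}(D^2\log\zeta)(t_j)$. Two integrations by parts, justified by mollifying $U$, give
$$\mathbb E\Big(\sum_jD_j^*U_j\Big)^2=\mathbb E\sum_{i,j}D_iU_j\,D_jU_i+\mathbb E\sum_j\frac{\alpha-1}{(n\sin t_j)^2}\,U_j^2.$$
The last coefficient is bounded on the support of $\chi$. By (6.20) and (6.22),
$$\mathbb E\Big(\sum_jD_j^*U_j\Big)^2\lesssim\frac{|v|^2}m+\mathbb E\Big[\Xi^2\sum_{i,j}(D_i\xi_j)^2\Big]. \tag{6.24}$$

*Step 3: the derivatives of the motion.* We have
$$D_i\xi_j=\delta_{ij}\langle D(a\phi')(z_j),y\rangle+a_j\langle\phi_j',D_iy\rangle,\qquad D_iy=-G^{-1}(D_iG)y.$$
Put $r_i=w_i(\langle\phi_i',y\rangle^2+\langle\phi_i'',y\rangle^2)$, so that $\sum_ir_i=m\langle\widetilde Gy,y\rangle$. The square of the first term is $\lesssim\delta_{ij}r_i$. For the second term, note that
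$$D_iG=\frac{w_i}m\Big[(D\chi)(t_i)\,\phi_i'\phi_i'^{\mathsf T}+\chi(t_i)\big(\phi_i''\phi_i'^{\mathsf T}+\phi_i'\phi_i''^{\mathsf T}\big)\Big].$$
By (6.15), $|(D_iG)y|^2\lesssim Nr_i/m^2$. Therefore
$$\sum_ja_j^2\langle\phi_j',D_iy\rangle^2\le m\langle GD_iy,D_iy\rangle\le4m|(D_iG)y|^2\lesssim\frac Nm\,r_i\le r_i.$$
Summing over $i$ and using (6.22),
$$\sum_{i,j}(D_i\xi_j)^2\lesssim m\|\widetilde G\||y|^2\lesssim\|\widetilde G\|\,\frac{|v|^2}m.$$
By (6.19), the right side of (6.24) is $\lesssim|v|^2/m$. Now (6.23) gives (6.18). ∎

### 6.5 Proofs of the main theorems

*Proof of Theorem 5.2.*

*Construction.* Let $\delta=\epsilon/n$ for a small constant $\epsilon\le\epsilon_0$. Let $\mathcal A=\{(t,\theta):\delta/2<|t|<\delta\}$, so that $\lambda_0(\mathcal A)\sim\delta^\alpha$. By Lemma 6.5,
$$\Big|\int_{\mathcal A}P\,d\lambda_0\Big|\lesssim\delta^\alpha n\int_E\int_J|P|\,\omega\,dt\,d\nu,\qquad P\in\Pi_{2n}.$$
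By the Hahn–Banach theorem in $L^1(J\times E,\omega\,dt\,d\nu)$, there is a function $\psi$, vanishing off $J\times E$, such that
$$\int P\psi\,d\lambda_0=\int_{\mathcal A}P\,d\lambda_0\quad(P\in\Pi_{2n}),\qquad|\psi|\,\zeta\lesssim\delta^\alpha n\,\omega. \tag{6.25}$$
Since $\zeta\gtrsim n^{1-\alpha}$ on $J$, we have $|\psi|\lesssim\epsilon^\alpha$. Fix $\epsilon$ so that $|\psi|\le1/2$. Then
$$\lambda_1=(1-\mathbf 1_{\mathcal A}+\psi)\lambda_0$$
is a probability measure. Let $\mu_1$ be its image under $x(\cdot,\cdot)$.

*Supports.* The support of $\mu_0$ is a union of great circles through $e$ and $-e$, so it is connected. The support of $\mu_1$ is obtained by deleting the band $\delta/2<\rho(\cdot,e)<\delta$. Every remaining point is joined within the support to $e$ or to $-e$. There are thus two components, at distance $\delta/2$. The two supports are at Hausdorff distance $\delta/4$. This proves (a).

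*Detectability.* Since $\nu$ is symmetric, $\mu_0$ equals $2\zeta(t)\,dt\,d\nu$ in polar coordinates with $t\in[0,\pi]$. Let $x=x(t,\theta)$ lie in its support.

If $r\le(\sin t)/4$, then $\mathbb B(x,r)$ lies between two coordinate boxes with sides $\sim r$ in $t$ and $\sim r/\sin t$ in $\theta$. Its measure is
$$\sim r(\sin t)^{\alpha-1}(r/\sin t)^{\alpha-1}=r^\alpha.$$
For larger $r$, the ball lies in a polar cap of radius $Cr$. It also contains either a ball of the previous kind with radius $\sim r$, or a polar cap of radius $r/2$. Its measure is again $\sim r^\alpha$.

Off the band, $\mu_0/2\le\mu_1\le3\mu_0/2$. Let $x\in\operatorname{supp}\mu_1$. If $r\le\delta/16$ and $\mathbb B(x,r)$ meets the band, then half of the inner box avoids the band. So $\mu_1(\mathbb B(x,r))\gtrsim r^\alpha$ for all $r\le\delta/16$. Monotonicity extends this to $r\le C\delta$. For $r\ge C\delta$, the band carries at most half of $\mu_0(\mathbb B(x,r))$.

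Upper bounds for balls with arbitrary centers follow by doubling the radius. All these constants depend only on $\alpha$, so $\mu_0,\mu_1\in\mathfrak D$.

*Total variation.* By the first assertion of Lemma 6.7, $Y$ is determined, in the same way under both measures, by the vector $(MY(P_i))_{i\le p}$. Under $\mu_b$, $b\in\{0,1\}$, this vector has the law of
$$\sum_{j=1}^M\phi(z_j)+M\Gamma g,$$
where the $z_j$ are independent with law $\lambda_b$.

Both measures $\lambda_b$ dominate $\lambda_*/3$. Write $\lambda_b=\frac13\lambda_*+\frac23\lambda_b'$, and let $M_*$ count the samples drawn from the first component. The law of $M_*$ does not depend on $b$. With $m=\lfloor M/18\rfloor$, we have $M_*\ge3m$ except with probability $O(1/M)$.

Condition on such a value of $M_*$. Since $M^2\ge3m$, the law of the vector is
$$\operatorname{Law}(S)^{*3}*\eta*(\phi_\#\lambda_b')^{*(M-M_*)}.$$
Here $S$ is as in Lemma 6.8, $\phi_\#$ denotes the image under $\phi$, and $\eta$ is a probability measure that does not depend on $b$. Replacing $\operatorname{Law}(S)$ by $\gamma$ costs $O(1/m)$. We then replace the factors $\phi_\#\lambda_0'$ by $\phi_\#\lambda_1'$ one at a time. With $\Delta=\lambda_1-\lambda_0$, the total variation distance is
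$$\lesssim\frac1M+M\,\big\|\gamma^{*3}*\phi_\#\Delta\big\|_{TV}. \tag{6.26}$$

Let $f$ be smooth and compactly supported, with $|f|\le1$. Put $F(y)=\int f(y+s)\,d\gamma^{*3}(s)$. Three applications of (6.18) give $\|\partial_v^3F\|_\infty\lesssim|v|^3m^{-3/2}$.

By (6.25), $\Delta$ annihilates every polynomial of degree at most two in the coordinates of $\phi$. Taylor's formula at $\phi_e$, followed by (6.16) and (6.25), gives
$$\begin{aligned}\Big|\int F(\phi)\,d\Delta\Big|&\lesssim m^{-3/2}\int|\phi-\phi_e|^3\,d|\Delta|\\&\lesssim m^{-3/2}n^{3\alpha/2}\delta^\alpha\Big(1+n\int_{\mathbb T}(1+n|t|)^{3k+3}\omega(t)\,dt\Big)\lesssim m^{-3/2}n^{\alpha/2}.\end{aligned}$$
Taking the supremum over $f$ and substituting in (6.26) proves (b). ∎

*Proof of Theorems 5.1 and 5.3.* In both parts (a), the lower bound is Lemma 6.2. The upper bound follows from Proposition 6.1 and (6.3), except when $M<n^\alpha$, where it follows from Lemma 6.1.

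In both parts (b), we have $M\ge CN\log n\ge Cn^\alpha\log n$. Lemma 6.1 gives $R\lesssim1/n$. An estimator with error less than half of $d_H(\operatorname{supp}\mu_0,\operatorname{supp}\mu_1)$ would force the total variation distance in Theorem 5.2 to be at least $1/2$. That distance is $\lesssim(\log n)^{-1/2}$. Hence $R\gtrsim1/n$. ∎

*Proof of Corollary 5.1.* If $M\ge CN\log n$, then $R\gtrsim1/n\ge N^{-1/\alpha}$, as in the preceding proof. If $M\le CN\log n$, Lemma 6.2 gives $R\gtrsim N^{-1/\alpha}$. Thus $R\gtrsim N^{-1/\alpha}$ for every $M$.

For integer $\alpha$ we have $N=n^\alpha$, and Lemmas 6.1 and 6.2 complete the proof. For non-integer $\alpha$, the lower bounds follow from (5.1). The upper bounds follow by taking the largest $M$ allowed in Theorems 5.1(a) and 5.3(a). ∎

## 7. Conclusions

Among all methods that use empirical moments on the sphere, the localized kernel of [12] is optimal in integer dimensions. It is also optimal in every dimension $\alpha\ge1$ once $M\gtrsim n^{\lceil\alpha\rceil}\log n$. In non-integer dimensions, smaller samples allow super-resolution by a power of $n$, and the best exponent is $\lceil\alpha\rceil/\alpha$. This gain requires very accurate moments: with noise that is only polynomially small, at most a power of $\log n$ can be gained.

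We have not determined the resolution for non-integer $\alpha$ in the window $n^{\lceil\alpha\rceil}\lesssim M\lesssim n^{\lceil\alpha\rceil}\log n$, nor the exact logarithmic factors under noise. We also leave open the range $\alpha<1$, where the support contains no curves along which samples could be moved.
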